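# SHARING THE COST OF OPTIMAL INVESTIGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ two-state (in control, out of control) systems which are investigated all together at a fixed cost, and ask how that cost should be divided. Costs are discounted, and each system costs at least as much on average when it is out of control. It is shown that the investigation cost can be split into nonnegative, history-dependent shares under which the firm's optimal policy is optimal for every manager and no group of managers ever gains by leaving. In particular the core of the cost game is nonempty, although the game need not be concave. The result is proved for regenerative stopping problems satisfying a restoration condition. It allows any joint distribution of the hidden failures within a period, provided that failures are independent and identically distributed across periods and reports are independent given the true states. For independent systems a core allocation is given explicitly by $n+1$ values of one optimal return function.

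## 1. INTRODUCTION

When one investigation serves several cost centers, its cost has to be charged to them. The method of charging affects behavior. A manager who pays little will ask for investigations too often, one who pays much will resist them, and an overcharged group will prefer to arrange its own. Magee [10] observed that the way a manager is evaluated can lead him to prefer a naive investigation rule. Shubik [15] proposed allocating joint costs by the Shapley value, and Hamlen, Hamlen and Tschirhart [7] judged allocation schemes by whether they lie in the core.

Buckman and Miller [4] extended Kaplan's investigation model [8] to $n$ independent systems which are corrected together, and solved it as a regenerative stopping problem. Their subject is when to investigate. We ask whether the cost can be divided so that all $n$ managers agree with the answer.

The closest results on sharing a setup cost are for deterministic models. Meca et al. [11] and van den Heuvel, Borm and Hamers [19] prove that joint ordering games have nonempty cores, and Anily and Haviv [1] do so for power-of-two policies. Timmer, Chessa and Boucherie [17] allow random demand but prescribe the form of the ordering rule. Among stochastic dynamic models, Xu and Veinott [20] obtain core allocations for convex stochastic programs. Schlicher, Slikker and van Jaarsveld [13] prove that the core is nonempty for a fully observed spare parts pool under its optimal policy. Avrachenkov, Cottatellucci and Maggi [3] study how to distribute a cooperative solution of a Markov decision process over time. These results do not apply here, where the decision is indivisible, the policy is unrestricted, and the true state is hidden. We know of no earlier core theorem for this setting.

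In Section 3 we prove that the core is nonempty for a general class of regenerative stopping problems, described by a restoration condition. We then construct shares of the investigation cost under which every manager finds the firm's policy optimal. These are Lindahl prices, whose existence is usually derived from convexity (Foley [6]). Neither result needs the monotone condition used in [4]. Section 4 gives an explicit allocation for independent systems, and an example in which the Shapley value is outside the core.

In the last section we verify the restoration condition for Kaplan's model when the failures in a period have an arbitrary joint distribution and reports are independent given the true states.

## 2. THE KAPLAN MODEL

Let $N=\{1,\dots,n\}$. In each period system $j$ reports a cost. The report has probability mass function $f_{1j}$ and mean $m_1(j)$ if the system began the period in control, and $f_{2j}$ and $m_2(j)$ otherwise. We assume throughout that the means are finite and

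$$m_1(j)\le m_2(j).$$

At the end of a period, a system which is in control goes out of control with probability $q_j$. It stays there until corrected. An investigation may be made at the beginning of any period. It costs $K>0$ and immediately puts every system in control. Costs are discounted by a factor $\alpha$, $0<\alpha<1$, and all systems start in control. The systems are independent, an assumption which is relaxed in Section 5.

The state is $u=(u_1,\dots,u_n)$, where $u_j$ is the conditional probability that system $j$ is out of control. Its expected operating cost is

$$c_j(u)=m_1(j)+\bigl(m_2(j)-m_1(j)\bigr)u_j, \tag{1}$$

and after the report $y$ its next state is

$$u_j'=q_j+(1-q_j)\,\frac{u_jf_{2j}(y)}{u_jf_{2j}(y)+(1-u_j)f_{1j}(y)}. \tag{2}$$

Each system has a manager who sees the same reports as the firm and minimizes his own expected discounted cost. A group $S\subseteq N$ may leave and run its own investigations at the same price $K$. Let $\lambda_S$ be $(1-\alpha)$ times its minimum expected discounted cost. For a vector $\eta$ write $\eta(S)=\sum_{j\in S}\eta_j$. A vector of per-period charges $\eta$ is in the *core* if

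$$\eta(N)=\lambda_N\qquad\text{and}\qquad \eta(S)\le\lambda_S\quad\text{for all }S\subseteq N.$$

## 3. REGENERATIVE STOPPING GAMES

We now let the state space $X$ be arbitrary, with initial state $x^o$. From $x$ the process moves to one of countably many states $z$ with probabilities $p_{xz}$, and we write $P\varphi(x)=\sum_z p_{xz}\varphi(z)$. Manager $j$ has a bounded operating cost $c_j(x)$, and $c_S=\sum_{j\in S}c_j$. Stopping, which we continue to call investigation, costs $K>0$ and returns the process immediately to $x^o$.

Suppose that $S$ controls the process and pays $c_S$ and all investigation costs. Its optimal return function is the unique bounded solution of

$$F_S(x)=\min\bigl\{c_S(x)+\alpha PF_S(x),\;K+c_S(x^o)+\alpha PF_S(x^o)\bigr\}. \tag{3}$$

We set $\lambda_S=(1-\alpha)F_S(x^o)$. This agrees with Section 2, where $F_S$ depends only on the coordinates in $S$. The function $h=F_N-F_N(x^o)$ satisfies

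$$h=\min\{K,\;c_N-\lambda_N+\alpha Ph\}.$$

The policy $\pi^*$ which investigates exactly when $h(x)=K$ is optimal for the firm.

We will need $x^o$ to be a best state in the following sense.

**Restoration Condition.** There is a class $\mathcal C$ of bounded functions on $X$, each attaining its minimum at $x^o$, which contains the constants and $c_1,\dots,c_n$ and is closed under sums, nonnegative multiples, pairwise minima, and $P$.

For example, suppose that $X$ is partially ordered with least element $x^o$, that the $c_j$ are nondecreasing, and that $P$ preserves bounded nondecreasing functions. These functions then form such a class. Thus the condition covers joint replacement of stochastically monotone equipment, with no independence assumption. A different class is used in Section 5.

Three preliminary results are needed. The equality case of the first is Theorem 2 of [4].

**Proposition 1.** Let $\varphi$ be bounded with $\varphi(x^o)=0$, and suppose that

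$$\varphi\le\min\{K,\;c_S-\mu+\alpha P\varphi\}. \tag{4}$$

Then $\varphi+\mu/(1-\alpha)\le F_S$, and so $\mu\le\lambda_S$. If (4) is an equality, both conclusions are equalities.

**Proof.** Put $\psi=\varphi+\mu/(1-\alpha)$. Then $\psi\le c_S+\alpha P\psi$, and

$$\psi\le K+\psi(x^o)\le K+c_S(x^o)+\alpha P\psi(x^o).$$

Thus $\psi$ is at most its image under the monotone contraction in (3), and iteration gives $\psi\le F_S$. If (4) is an equality, then $K>0$ forces $\psi(x^o)=c_S(x^o)+\alpha P\psi(x^o)$, and $\psi$ solves (3). Q.E.D.

A function on a lattice is *submodular* if $\varphi(a\vee b)+\varphi(a\wedge b)\le\varphi(a)+\varphi(b)$. Our lattices are the subsets of $N$ and the cube $[0,1]^n$. The next fact is standard.

**Proposition 2.** If $\varphi$ is nondecreasing and submodular, so is $\bar\varphi=\min\{K,\varphi\}$.

**Proof.** If $\varphi(a),\varphi(b)\le K$, truncation leaves the right side of the inequality unchanged and does not raise the left side. If, say, $\varphi(a)>K$, then $\bar\varphi(a\vee b)=\bar\varphi(a)$ and $\bar\varphi(a\wedge b)\le\bar\varphi(b)$. Q.E.D.

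For a set function $\rho$ with $\rho(\emptyset)=0$, let

$$B(\rho)=\{b\in\mathbb R^n:\ b(N)=\rho(N),\ b(S)\le\rho(S)\text{ for all }S\}.$$

For an ordering $\sigma$ of $N$, the *marginal vector* $v^\sigma(\rho)$ has $j$th coordinate $\rho(S\cup\{j\})-\rho(S)$, where $S$ is the set of predecessors of $j$. It is linear in $\rho$.

**Proposition 3.** (Edmonds [5], Shapley [14]) Let $\rho$ be submodular with $\rho(\emptyset)=0$. Then $B(\rho)$ is the convex hull of the marginal vectors. If $y(S)\le\rho(S)$ for all $S$, then $y\le b$ coordinatewise for some $b\in B(\rho)$.

Proposition 3 cannot be applied to $\lambda_S$, which need not be submodular (Section 4). We look instead for a submodular function at each state. Write $PR(x,S)$ for $P$ applied to $R(\cdot,S)$. We say that a bounded function $R(x,S)$ *supports* $\eta$ if

(i) for each $x$, $R(x,\cdot)$ is nondecreasing and submodular with $R(x,\emptyset)=0$, and $R(x^o,S)=0$ for all $S$;

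(ii) $R(x,S)\le\min\{K,\;c_S(x)-\eta(S)+\alpha PR(x,S)\}$ for all $x$ and $S$, with equality when $S=N$.

By Proposition 1, if $R$ supports $\eta$ then $\eta$ is in the core, $R(\cdot,N)=h$, and

$$R(x,S)+\eta(S)/(1-\alpha)\le F_S(x). \tag{5}$$

**Theorem 1.** Suppose that the restoration condition holds. Then some vector $\eta$ has a supporting function. In particular the core is nonempty.

**Proof.** Let $M_j=(\sup c_j-c_j(x^o))/(1-\alpha)$, and let $J$ be the box of vectors $\eta$ with

$$c_j(x^o)\le\eta_j\le c_j(x^o)+\alpha M_j\qquad(j\in N).$$

For $\eta\in J$ consider the equations

$$Q(x,T)=c_T(x)-\eta(T)+\alpha PR(x,T),\qquad R(x,S)=\min\Bigl\{K,\ \min_{T\supseteq S}Q(x,T)\Bigr\}. \tag{6}$$

They describe a stopping problem in which a group collects $\eta_j$ from each member, pays its members' operating costs, and may recruit new members at any time. The right to recruit is what will produce submodularity.

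Equations (6) define a contraction of modulus $\alpha$ in the supremum norm. They have a unique bounded solution $R=R^\eta$, which is the limit of the iterates starting from zero, and

$$\|R^\eta-R^{\eta'}\|\le\sum_j|\eta_j-\eta_j'|/(1-\alpha).$$

We establish three properties of $R$ by induction on the iterates. Each passes to the limit.

*(A) $R(x,\cdot)$ is nondecreasing and submodular.* If the current iterate is submodular at every state, so is $Q$. Fix $x$ and put $g(S)=\min_{T\supseteq S}Q(x,T)$, which is nondecreasing. If $T$ and $T'$ attain the minima for $S$ and $S'$, then

$$g(S)+g(S')\ge Q(x,T\cup T')+Q(x,T\cap T')\ge g(S\cup S')+g(S\cap S').$$

Proposition 2 completes the step.

*(B) $R(x,S\cup\{j\})-R(x,S)\le M_j$.* If the current iterate has this property, then $\eta_j\ge c_j(x^o)$ gives

$$Q(x,T\cup\{j\})-Q(x,T)\le(1-\alpha)M_j+\alpha M_j=M_j.$$

Taking for $T$ a minimizer for $S$ gives $g(S\cup\{j\})\le g(S)+M_j$. Truncation at $K$ preserves this bound.

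*(C) $R(\cdot,S)$ attains its minimum at $x^o$.* For each $S$, every iterate belongs to $\mathcal C$.

We now choose $\eta$. Put

$$\gamma(T)=c_T(x^o)+\alpha PR^\eta(x^o,T),\qquad \Phi_j(\eta)=\gamma(\{1,\dots,j\})-\gamma(\{1,\dots,j-1\}).$$

The map $\Phi$ is continuous, and by (A) and (B) it sends $J$ into $J$. By Brouwer's theorem it has a fixed point $\eta$, which we use from now on.

Let $a=\gamma(\emptyset)$. The vector $\eta$ is a marginal vector of the submodular function $\gamma-a$. By Proposition 3,

$$Q(x^o,T)=\gamma(T)-\eta(T)\ge a,\qquad\text{with equality for }T=N.$$

Since $N$ contains every $S$, we have $R(x^o,S)=\min\{K,a\}$ for all $S$.

It remains to show that $a=0$. By (6), $R(\cdot,\emptyset)\le\alpha PR(\cdot,\emptyset)$, and taking suprema gives $R(\cdot,\emptyset)\le0$. Hence $a=\alpha PR(x^o,\emptyset)\le0$ and $R(x^o,S)=a$ for all $S$. By (C), $R(\cdot,\emptyset)\ge a$, so $a\ge\alpha a$ and $a\ge0$. Therefore $a=0$, $R(\cdot,\emptyset)=0$, and $R(x^o,\cdot)=0$.

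With (A) this proves (i). Property (ii) follows by taking $T=S$ in (6), which is the only choice when $S=N$. Q.E.D.

A core allocation concerns expected costs at the outset. The next theorem implements it by dividing each investigation bill, with no other transfers.

A *history* $\omega=(x^o,x_1,\dots,x_t)$ lists the states since the last investigation, or since the start. A *share rule* assigns to each history nonnegative numbers $K_1(\omega),\dots,K_n(\omega)$ whose sum is $K$. Manager $j$ pays his own operating costs, and pays $K_j(\omega)$ if an investigation is made at $\omega$.

**Theorem 2.** Suppose that $\eta$ has a supporting function. Then there is a share rule with the following properties.

(a) Under $\pi^*$, the expected discounted cost of manager $j$ from $x^o$ is $\eta_j/(1-\alpha)$.

(b) After every history, $\pi^*$ minimizes each manager's expected discounted cost over all investigation policies.

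(c) After every history ending in $x$, the members of any group $S$ have total expected discounted cost at most $F_S(x)$ under $\pi^*$.

**Proof.** Let $R$ support $\eta$. For each history $\omega$, ending in $x$, we construct a vector $H(\omega)\in B(R(x,\cdot))$ such that for every $j$

$$H_j(\omega)\le c_j(x)-\eta_j+\alpha\sum_z p_{xz}H_j(\omega,z),\quad\text{with equality if }h(x)<K. \tag{7}$$

Begin with $H(x^o)=0$. Given $H(\omega)$, put $y_j=H_j(\omega)-c_j(x)+\eta_j$ and $\rho(S)=\alpha PR(x,S)$. The function $\rho$ is submodular and $\rho(\emptyset)=0$. By (ii),

$$y(S)\le R(x,S)-c_S(x)+\eta(S)\le\rho(S).$$

If $h(x)<K$, both inequalities are equalities for $S=N$. By Proposition 3 there is a vector $b\in B(\rho)$ with $b\ge y$, and necessarily $b=y$ when $h(x)<K$. Write $b$ as a convex combination $\sum_\sigma\theta_\sigma v^\sigma(\rho)$, and use the same weights at every successor:

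$$H(\omega,z)=\sum_\sigma\theta_\sigma v^\sigma\bigl(R(z,\cdot)\bigr).$$

This vector is in $B(R(z,\cdot))$. By linearity $\alpha\sum_zp_{xz}H(\omega,z)=b$, which gives (7).

Since $R(x,\cdot)$ is nondecreasing, $H_j(\omega)\ge0$. Also $\sum_jH_j(\omega)=h(x)\le K$. Hence

$$K_j(\omega)=H_j(\omega)+(K-h(x))/n$$

is a share rule. We claim that the bounded function $W_j=H_j+\eta_j/(1-\alpha)$ solves the optimality equation of manager $j$,

$$W_j(\omega)=\min\Bigl\{c_j(x)+\alpha\sum_zp_{xz}W_j(\omega,z),\ \ K_j(\omega)+c_j(x^o)+\alpha\sum_zp_{x^oz}W_j(x^o,z)\Bigr\}.$$

By (7) the first term is at least $W_j(\omega)$, with equality when $h(x)<K$. This applies to the history $(x^o)$, so the second term equals $K_j(\omega)+\eta_j/(1-\alpha)$. That is at least $W_j(\omega)$, with equality when $h(x)=K$.

Thus $W_j$ is the manager's optimal return function and $\pi^*$ attains it, which proves (a) and (b). Part (c) follows from $\sum_{j\in S}H_j(\omega)\le R(x,S)$ and (5). Q.E.D.

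**Comment.** The number $H_j$ can be read as a reserve held by center $j$ against the next investigation. The reserves are never negative, the firm investigates when they total $K$, and each center then pays its reserve. Carrying such continuation values forward is a device from dynamic contracting (Spear and Srivastava [16]). Here submodularity keeps all of them nonnegative at once.

Theorem 1 does not follow merely from the fact that cooperation saves money. Let $n=3$, $\alpha=2/3$ and $K=60$. From $x^o$ the process moves to one of the absorbing states $1,2,3,4$ with probabilities $\frac16,\frac16,\frac16,\frac12$. Let $c_j$ be 60 at states $j$ and 4, and zero elsewhere.

A nonempty group $S$ reaches a state costing it nothing with probability $r=(3-|S|)/6$. Take $\varphi=-3\mu$ at such absorbing states and $\varphi=60$ at the others. Then (4) holds with equality for $\mu=40(1-r)/(1+2r)$. Groups of one, two and three therefore cost 16, 25 and 40. Every merger of disjoint groups saves money, and every $c_j$ is least at $x^o$. Yet the core is empty, since adding the three constraints for pairs gives $80\le75$.

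## 4. A COMPUTATIONAL PROCEDURE

For the independent systems of Section 2 no fixed point is needed. Here $x^o=0$. As in [4], let $G(u,\lambda)$ be the optimal return function of the $\lambda$-stopping problem,

$$G=\min\{K,\;c_N-\lambda+\alpha PG\}, \tag{8}$$

and let $V(\lambda)=G(0,\lambda)$. The Regenerative Stopping Algorithm of [4] searches for the root of $V$, which is $\lambda_N$. Let $q=(q_1,\dots,q_n)$. For any vector $u$, let $u_S$ agree with $u$ on $S$ and be zero elsewhere.

**Proposition 4.** In the model of Section 2, $G(\cdot,\lambda)$ is nondecreasing and submodular on $[0,1]^n$.

**Proof.** We first recall why $u_j'$ is stochastically nondecreasing in $u_j$; see Lovejoy [9] for general results of this kind. Extend (2) to reports of probability zero by the values $q_j$ at $u_j=0$ and 1 at $u_j=1$. It is then nondecreasing both in $u_j$ and in the likelihood ratio $f_{2j}(y)/f_{1j}(y)$. Raising $u_j$ adds a positive multiple of $f_{2j}-f_{1j}$ to the distribution of the report. This moves probability from ratios below one to ratios above one, which gives the assertion.

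Using quantile functions we may therefore write $u_j'=T_j(u_j,\xi_j)$, where the $\xi_j$ are independent uniform variables and $T_j$ is nondecreasing in $u_j$. For fixed $\xi$, this map of the cube commutes with $\vee$ and $\wedge$. Hence $P$ preserves bounded nondecreasing submodular functions, a familiar argument in lattice programming (Topkis [18]). The cost $c_N$ is nondecreasing and additive. By Proposition 2 every iterate of (8) from zero is nondecreasing and submodular, and so is the limit. Q.E.D.

**Theorem 3.** In the model of Section 2, let $\lambda$ satisfy $0\le V(\lambda)<K$, and put

$$\gamma(S)=\sum_{j\in S}m_1(j)+\alpha\bigl[G(q_S,\lambda)-V(\lambda)\bigr].$$

Then $\gamma$ is submodular, $\gamma(S)\le\lambda_S$ for every $S$, and $\gamma(N)=\lambda+(1-\alpha)V(\lambda)$. If $V(\lambda)=0$, every $\eta\in B(\gamma)$ is supported by $R(u,S)=h(u_S)$. Each such $\eta$ is then in the core and is implemented by Theorem 2.

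**Proof.** Submodularity follows from Proposition 4. Put $\varphi=G(\cdot,\lambda)-V(\lambda)$ and $\mu=\lambda+(1-\alpha)V(\lambda)$. By (8),

$$\varphi=\min\{K-V(\lambda),\;c_N-\mu+\alpha P\varphi\}. \tag{9}$$

The successor of 0 is $q$, and $\varphi(0)=0<K-V(\lambda)$. Hence $\mu=c_N(0)+\alpha\varphi(q)=\gamma(N)$.

Let $U$ be the random successor of $u_S$. Then $U\ge q$, and $U$ agrees with $q$ outside $S$. Thus $U_S\vee q=U$ and $U_S\wedge q=q_S$, and submodularity gives

$$\varphi(U)\le\varphi(U_S)+\varphi(q)-\varphi(q_S).$$

Substituting in (9) at the state $u_S$, and using $\mu=c_N(0)+\alpha\varphi(q)$, we obtain

$$\varphi(u_S)\le c_S(u)-\gamma(S)+\alpha E\varphi(U_S). \tag{10}$$

The distribution of $U_S$ is the same whether the current state is $u$ or $u_S$. Also $\varphi\le K$. Proposition 1 therefore applies to the function $u\mapsto\varphi(u_S)$ and gives $\gamma(S)\le\lambda_S$.

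If $V(\lambda)=0$, then $\varphi=h$ by Proposition 1. Property (i) follows from Proposition 4. Property (ii) follows from (9) and (10), since $\eta(S)\le\gamma(S)$ and $\eta(N)=\mu$. Q.E.D.

**The Allocation Algorithm**

**Step 1.** Find $\lambda_0$ with $0\le V(\lambda_0)<K$, as close to the root of $V$ as desired.

**Step 2.** For $j=0,1,\dots,n$ evaluate $G_j=G\bigl((q_1,\dots,q_j,0,\dots,0),\lambda_0\bigr)$.

**Step 3.** Charge system $j$ the amount $\eta_j=m_1(j)+\alpha(G_j-G_{j-1})$ per period.

Each system pays its in-control cost plus the marginal cost to the firm of one period of its deterioration. By Theorem 3 and Proposition 3 no group is overcharged, even if the search in Step 1 is stopped early. The amount left unallocated is at most $\lambda_N-\lambda_0$.

**Comment.** Suppose that the monotone condition of [4] holds for $\lambda_0$, that is, the process cannot leave the set $\{u:c_N(u)\ge\lambda_0+(1-\alpha)K\}$. Stopping on entering this set is then optimal [4, Theorem 1], so each $G_j$ can be estimated by simulating a known rule. Errors of at most $\delta$ in the $G_j$ change any $\eta(S)$ by at most $(n+1)\delta$. For the 20-system example in [4], simulation placed $\lambda_N$ between 555.785 and 555.842. Apart from sampling error, 21 evaluations at the lower value would leave at most about .01 percent of the cost unallocated.

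**Example**

Let $n=3$, $\alpha=.8$, $K=7350$ and $q=(\frac1{16},\frac14,1)$. Each system reports zero when in control. When out of control the three systems report 2940, 2940 and 105. Reports reveal the state at the beginning of the period, so $u_j\in\{0,q_j,1\}$.

After the initial period, system 3 costs 105 in exactly those periods without an investigation. Adding it to a group therefore has the same effect as lowering $K$ to 7245 and adding $105\alpha=84$ to the group's cost per period. It is enough to solve the following six problems.

| Group | Investigation cost | $\mu$ | $\varphi$ at nonzero continuation states |
|---|---|---|---|
| 1 | 7350 | 420 | $\varphi(q_1)=525$ |
| 1 | 7245 | 416 | $\varphi(q_1)=520$ |
| 2 | 7350 | 1470 | $\varphi(q_2)=1837.5$ |
| 2 | 7245 | 1456 | $\varphi(q_2)=1820$ |
| 1, 2 | 7350 | 1700 | $\varphi(q_1,q_2)=2125,\ \varphi(q_1,1)=7165$ |
| 1, 2 | 7245 | 1696 | $\varphi(q_1,q_2)=2120,\ \varphi(q_1,1)=7160$ |

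In each row $\varphi(0)=0$, and $\varphi$ equals the investigation cost at the remaining reachable states. Substitution verifies (4) with equality. Consequently

$$\lambda_1=420,\quad\lambda_2=1470,\quad\lambda_3=84,$$

$$\lambda_{12}=1700,\quad\lambda_{13}=500,\quad\lambda_{23}=1540,\quad\lambda_{123}=1780.$$

System 3 adds 70 to the cost of $\{2\}$ but 80 to the cost of $\{1,2\}$, so the game is not concave (submodular). The reason is that system 2 alone investigates often, while systems 1 and 2 together wait for the rare failure of system 1.

The Shapley value charges $\{1,2\}$ a total of $1700\frac13$. Moriarity's rule [12], which allocates in proportion to stand-alone costs, charges them more than 1704. Both are outside the core. The Allocation Algorithm with $\lambda_0=1780$ gives

$$(G_0,G_1,G_2,G_3)=(0,\,440,\,2120,\,2225),\qquad \eta=(352,\,1344,\,84),$$

which satisfies every core constraint.

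## 5. THE KAPLAN MODEL WITH DEPENDENT FAILURES

Systems which are investigated together may also go out of control together. Let $D\subseteq N$ be the hidden set of systems which are out of control. At the end of each period a random set $A$ is drawn, independently of the past states and reports, and $D$ becomes $D\cup A$. The distribution $\nu$ of $A$ is the same in every period but is otherwise arbitrary. Given $D$, the reports are independent with the distributions of Section 2. We write $f(y\mid D)$ for the probability of the report vector $y$.

The state $x$ is now the conditional distribution of $D$, and $x^o$ is the point mass at $\emptyset$. The costs are given by (1), with $u_j$ the probability under $x$ that $j\in D$. The argument of Section 4 is no longer available. The state is not determined by its marginals, and a bad report from one system may be good news about another.

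Equation (3) allows a departing group to go on seeing all reports. A group which sees and corrects only its own systems can do no better, since its states and reports are unaffected by correction of the others. The following theorem therefore holds under either convention.

**Theorem 4.** In this model, with $m_1(j)\le m_2(j)$ for all $j$, the restoration condition holds for every $\nu$. Hence the core is nonempty, and some core allocation has a share rule with properties (a)–(c) of Theorem 2.

**Proof.** Let $x^{+j}$ be the distribution of $D\cup\{j\}$ when $D$ has distribution $x$. Take for $\mathcal C$ the continuous concave functions on the simplex such that

$$\varphi(x^{+j})\ge\varphi(x)\qquad\text{for all }x\text{ and }j. \tag{11}$$

This class contains the constants and the $c_j$, and it is closed under sums, nonnegative multiples and minima. Let $\delta_D$ be the point mass at $D$. Concavity and repeated use of (11) give

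$$\varphi(x)\ge\sum_Dx(D)\varphi(\delta_D)\ge\varphi(\delta_\emptyset),$$

so each member of $\mathcal C$ is least at $x^o$.

It remains to show that $P$ preserves $\mathcal C$. Extend $\varphi$ to nonnegative measures by $\varphi(tx)=t\varphi(x)$, $t\ge0$. The extension is continuous and concave and satisfies (11). It is superadditive, and by continuity this holds for convergent countable sums. Define linear maps $L_y$ by

$$(L_yx)(E)=\sum_Dx(D)\,f(y\mid D)\,\nu\{A:D\cup A=E\}.$$

This is the joint probability of the report $y$ and the next hidden set $E$. By Bayes' rule,

$$P\varphi(x)=\sum_y\varphi(L_yx).$$

On the simplex the terms are bounded in absolute value by $\|\varphi\|\max_Df(y\mid D)$, which is summable. Thus $P\varphi$ is continuous and concave, as in Åström [2].

To verify (11), fix $j$ and write $y=(s,y')$, where $s$ is the report of system $j$. Once $j$ is known to be out of control its report carries no information. Directly from the definition,

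$$L_{(s,y')}(x^{+j})=f_{2j}(s)\Bigl(\sum_rL_{(r,y')}x\Bigr)^{+j}.$$

We apply $\varphi$, sum over $s$ and $y'$, and use first (11) and then superadditivity:

$$P\varphi(x^{+j})=\sum_{y'}\varphi\Bigl(\Bigl(\sum_rL_{(r,y')}x\Bigr)^{+j}\Bigr)\ge\sum_{y'}\varphi\Bigl(\sum_rL_{(r,y')}x\Bigr)\ge\sum_{y',r}\varphi(L_{(r,y')}x)=P\varphi(x).$$

Hence $P\varphi\in\mathcal C$, and Theorems 1 and 2 apply. Q.E.D.

**Comment.** For dependent failures the result is one of existence. Equations (6) involve $2^n$ functions, and we do not give an efficient method for finding the fixed point. The proofs also use the assumption of [4] that an investigation restores all $n$ systems. They do not cover models in which a chosen subset can be corrected at a lower price.
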